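# The Order of the Signum Gains for Cooperative Fault Recovery on Directed Networks Without Auxiliary Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how large the discontinuous gains of a consensus law must be when $N$ identical linear followers, subject to undiagnosed actuator faults, track a leader with an unknown bounded input over a fixed directed graph. The law is the memoryless linear-plus-signum feedback of the local consensus error. Its scalar gains are selected from the graph and must serve every stabilizable agent model. On the worst graph, the least possible value of the largest signum gain **a)** is $\Theta(\log N)$ under bounded bias faults, and **b)** lies between two positive powers of $N$ under loss of effectiveness faults. The two exponents are within a factor of six when no actuator loses more than half of its effectiveness. The upper bounds hold on every leader-rooted graph and for time-varying faults. The lower bounds need only planar oscillators, two neighbors per agent, and constant faults in four agents. Under time-varying loss of effectiveness, polynomial growth remains necessary for one fixed agent model, however the linear gains are tuned.

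## I. Introduction

A follower that does not know its leader's input can still track it exactly by adding a signum term to its consensus law. The gain of this term is an amplitude that the actuators must deliver throughout the mission, since only the linear term vanishes at consensus.

For undirected follower graphs, Li, Liu, Ren and Xie [2] showed that a gain equal to the bound on the leader's input suffices. Matched uncertainties and actuator faults on such graphs are treated in [3], [4], and bidirectional graphs in [5]. On directed graphs, a common discontinuous gain handles the leader's input when the followers are healthy [6], while [7] obtains ultimate boundedness under follower disturbances. Faults on directed graphs are commonly handled by inserting a distributed estimator, as in [8].

Gallehdari, Meskin and Khorasani [1] give each follower its own signum gain $c_i$, subject to

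$$d_ic_i-\sum_{j\in\mathcal N_i\setminus\{0\}}c_j>u_M. \tag{1}$$

Here $\mathcal N_i$ is the neighbor set, $d_i=|\mathcal N_i|$, and $u_M$ bounds the leader's input. They run this law on virtual auxiliary systems that faults cannot reach, and repair each physical agent with a fault detection and isolation (FDI) module. This suggests a question that appears not to have been asked. *If the auxiliary systems and the FDI module are removed, how large must the individual gains be to do their work?*

The main contributions are as follows.

1. Condition (1) charges an agent for every step of a random walk to the leader, and can force gains exponential in $N$ even without faults. We show that only the *records* of the walk, in a suitable ordering of the agents, need to be charged. This gives exponential tracking with signum gains that are $O(\log N)$ under bias faults and polynomial under loss of effectiveness (LOE) faults (Theorem 1).
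2. Both kinds of growth are necessary when the gains are independent of the agent model, as the network gains of [1] are (Theorem 2). For time-varying LOE faults, polynomial growth is also necessary for a fixed model (Theorem 3). These bounds come from nonconvergent solutions, so no other Lyapunov function can remove them.
3. For any positive LOE level, there is a directed graph on which no common model-independent signum gain works, however large (Corollary 2).

Grading relay gains goes back to Utkin's hierarchy of controls [9]. Random orderings are used for graph algorithms in [10] and for Laplacian elimination in [11]. The rotating patterns in the lower bounds resemble cyclic pursuit [12], and the fragility of linear consensus on directed rings is studied in [13]. We know of no earlier lower bound on signum gains of this law that grows with $N$, nor of the upper bounds in item 1.

Section II defines the problem. Section III proves the results, Section IV gives a five-agent example, and Section V concludes.

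## II. Background and Problem Definition

### A. Graph Theory

Vertex $0$ is the leader and $1,\dots,N$ are the followers. Follower $i$ *listens to* $j$ if $j\in\mathcal N_i$. For vectors $v_0,\dots,v_N$ put

$$(\Delta v)_i=\sum_{j\in\mathcal N_i}(v_i-v_j).$$

*The walk* is the Markov chain that moves from a follower $i$ to a uniformly chosen element of $\mathcal N_i$ and stops at $0$.

### B. The Agents and the Actuator Faults

The team is governed by

$$\dot x_0=Ax_0+Bu_0,\qquad \dot x_i=Ax_i+B\big(\Gamma_i(t)u_i+f_i(t)\big), \tag{2}$$

where $u_0$, $\Gamma_i$ and $f_i$ are measurable and unknown to the followers. Environmental disturbances outside the input channels are not considered.

**Assumption 1.** The graph has a spanning tree rooted at the leader, and $\|u_0(t)\|_\infty\le u_M$, where $u_M>0$.

**Assumption 2.** For known $\kappa\ge1$ and $f_M\ge0$, the matrix $\Gamma_i(t)$ is diagonal with entries in $[0,1]$, $\|f_i(t)\|_\infty\le f_M$, and every $w\in\operatorname{Im}B^{\rm T}$ satisfies

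$$w^{\rm T}\Gamma_i(t)\operatorname{sgn}(w)\ge\|w\|_1/\kappa,\qquad w^{\rm T}\Gamma_i(t)w\ge\|w\|_2^2/\kappa .$$

The case $\kappa=1$ describes bias faults. Channelwise LOE faults with factors in $[1/\kappa,1]$ satisfy the assumption. Outages, and actuators stuck at values of modulus at most $f_M$, satisfy it for some finite $\kappa$ if the remaining columns of $B$ span $\operatorname{Im}B$ and their effectiveness is bounded away from zero.

### C. Notations and Preliminaries

The set-valued map $\operatorname{Sgn}$ is the componentwise signum with $\operatorname{Sgn}(0)=[-1,1]$. We write $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$.

Let $W$ be a vertex set containing $0$, and start the walk at $i\notin W$. Let $H^W_{ij}$ be the probability that it first enters $W$ at $j$. Let $T^W_{il}$ be the expected number of visits to $l$ before that entrance, divided by $d_l$. Then $T^W_{il}\ge0$ and $T^W_{ii}>0$.

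**Lemma 1.** For all $v_0,\dots,v_N$,

$$v_i-\sum_{j\in W}H^W_{ij}v_j=\sum_{l\notin W}T^W_{il}(\Delta v)_l .$$

**Proof.** A step from $l$ decreases the value of $v$ by $(\Delta v)_l/d_l$ in expectation. Sum over the steps up to the entrance time, which has finite mean by Assumption 1. ∎

Given values on $W$, the *harmonic extension* is $v_i=\sum_{j\in W}H^W_{ij}v_j$ for $i\notin W$. Conditioning on the first step shows that $(\Delta v)_i=0$ outside $W$.

**Fact 1** (Rényi [14]). In a uniformly random ordering of $\nu$ distinct numbers, the events "the $j$-th number is smaller than all earlier ones" are independent and have probabilities $1/j$.

**Fact 2** (Kakutani [15]). A set-valued map of a nonempty compact convex subset of a Euclidean space into itself has a fixed point if its graph is closed and its values are nonempty and convex.

### D. Problem Definition

A *model* is a triple $(A,B,P)$ with $P>0$ and

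$$A^{\rm T}P+PA-PBB^{\rm T}P<0. \tag{3}$$

Such a $P$ exists whenever $(A,B)$ is stabilizable. The Riccati inequality of [1] implies (3) after $P$ is rescaled. The control law is

$$u_i=-k_iw_i-c_i\sigma_i,\qquad \sigma_i\in\operatorname{Sgn}(w_i),\qquad w_i=B^{\rm T}Pe_i,\qquad e_i=(\Delta x)_i, \tag{4}$$

with $k_i\ge0$ and $c_i>0$. Solutions are absolutely continuous and satisfy (2) and (4) almost everywhere. They exist for all time and include the Filippov solutions.

**Definition 1.** The gains $(k_i,c_i)$ *recover* a model if $x_i-x_0\to0$ for every $i$ along every solution, for all leader inputs and faults satisfying Assumptions 1 and 2. They are *valid* for a graph if they recover every model. For each graph, take the infimum of $\max_ic_i$ over valid gains. The largest of these infima over graphs with $N$ followers is denoted by $c_N^*$.

The bounds are expressed through

$$\Phi(r,f)=\kappa^ru_M+\kappa f\,\frac{\kappa^r-1}{\kappa-1},$$

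which is read as $u_M+rf$ when $\kappa=1$. Thus

$$\Phi(0,f)=u_M,\qquad \Phi(r+1,f)=\kappa\big(\Phi(r,f)+f\big). \tag{5}$$

**Lemma 2.** Gains that recover a model with $B\neq0$ satisfy $c_i\ge\Phi(1,f_M)=\kappa(u_M+f_M)$ for all $i$.

**Proof.** Choose $\eta$ with $B^{\rm T}\eta\ne0$ and put $s=\operatorname{sgn}(B^{\rm T}\eta)$. Take $u_0=u_Ms$, $\Gamma_i=I/\kappa$ and $f_i=-f_Ms$, with the other agents healthy. Since all errors tend to zero,

$$\tfrac{d}{dt}\eta^{\rm T}(x_i-x_0)\le(c_i/\kappa-f_M-u_M)\|B^{\rm T}\eta\|_1+o(1).$$

A negative coefficient would contradict convergence. ∎

## III. Cooperative Fault Recovery Strategy and Its Limits

### A. Design of the Gains

The followers may be labelled $1,\dots,N$ in any order. For a given labelling, let $H_{ij}$ and $T_{il}$ be the quantities of Lemma 1 for $W=\{0,\dots,i-1\}$.

**Lemma 3.** Suppose that, for some labelling and all $i$,

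$$\varepsilon_i:=\frac{c_i}{\kappa}-f_M-H_{i0}u_M-\sum_{1\le j<i}H_{ij}(c_j+f_M)>0. \tag{6}$$

Then there are $k_i$, independent of the model, for which the gains are valid and the convergence is exponential. If $A^{\rm T}P+PA\le0$, the same $c_i$ also recover the model with all $k_i=0$.

**Proof.** By Lemma 1,

$$z_i:=x_i-\sum_{0\le j<i}H_{ij}x_j=\sum_{l\ge i}T_{il}e_l .$$

Since $\sum_{j<i}H_{ij}=1$, induction on $i$ shows that $x_i-x_0$ is a linear combination of $z_1,\dots,z_i$. It therefore suffices to prove $z\to0$.

Put $\varphi_i=c_i\Gamma_i\sigma_i-f_i$ and $\psi_i=k_i\Gamma_iw_i$, with $\varphi_0=-u_0$ and $\psi_0=0$. Then $\dot x_i=Ax_i-B(\varphi_i+\psi_i)$ for $0\le i\le N$. For weights $\lambda_i>0$, the function $V=\sum_i\lambda_iz_i^{\rm T}Pz_i$ satisfies

$$\dot V=\sum_i\lambda_iz_i^{\rm T}(A^{\rm T}P+PA)z_i-2S(\varphi)-2S(\psi), \tag{7}$$

where

$$S(\varphi)=\sum_i\sum_{l\ge i}\lambda_iT_{il}\,w_l^{\rm T}\Big(\varphi_i-\sum_{0\le j<i}H_{ij}\varphi_j\Big).$$

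**Part A: the signum terms.** Assumption 2 gives $w_i^{\rm T}\varphi_i\ge(c_i/\kappa-f_M)\|w_i\|_1$ and $\|\varphi_i\|_\infty\le c_i+f_M$ for $i\ge1$. Hence the term with $l=i$ is at least $\lambda_iT_{ii}\varepsilon_i\|w_i\|_1$. With $\bar c=u_M+f_M+\max_jc_j$,

$$S(\varphi)\ge\sum_l\Big(\lambda_lT_{ll}\varepsilon_l-2\bar c\sum_{i<l}\lambda_iT_{il}\Big)\|w_l\|_1 .$$

Choose $\lambda_1,\lambda_2,\dots$ successively so that every bracket equals one. Then $S(\varphi)\ge\sum_l\|w_l\|_1$.

**Part B: the linear terms.** Regard $T$ as an upper triangular $N\times N$ matrix and $H$, without its leader column, as a strictly lower triangular one. Put $\Lambda=\operatorname{diag}\{\lambda_i\}$. The matrix $M=T^{\rm T}\Lambda(I-H)$ is lower triangular with $M_{ll}=\lambda_lT_{ll}>0$, and

$$S(\psi)=\sum_{j\le l}M_{lj}w_l^{\rm T}\psi_j .$$

The diagonal terms are at least $M_{ll}k_l\|w_l\|_2^2/\kappa$. For $j<l$, Young's inequality gives

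$$|M_{lj}w_l^{\rm T}\psi_j|\le\frac{M_{jj}k_j}{2\kappa N}\|w_j\|_2^2+\frac{\kappa NM_{lj}^2k_j}{2M_{jj}}\|w_l\|_2^2 .$$

Therefore

$$S(\psi)\ge\sum_l\Big(\frac{M_{ll}k_l}{2\kappa}-\frac{\kappa N}{2}\sum_{j<l}\frac{M_{lj}^2k_j}{M_{jj}}\Big)\|w_l\|_2^2 .$$

Choose $k_1,k_2,\dots$ successively so that every bracket equals $\frac12\|T^{\rm T}\Lambda T\|_2$. Since $B^{\rm T}Pz_i=\sum_lT_{il}w_l$, we obtain $2S(\psi)\ge\sum_i\lambda_i\|B^{\rm T}Pz_i\|_2^2$.

**Part C: convergence.** By (3) and (7), $\dot V\le-\beta V$ for some $\beta>0$.

Now let all $k_i=0$ and $A^{\rm T}P+PA\le0$. Part A gives $\dot V\le-2\sum_l\|w_l\|_1$. Thus $w$ is bounded and integrable, and hence square integrable. By (3) and (7),

$$\dot V\le-\beta V+\sum_i\lambda_i\|B^{\rm T}Pz_i\|_2^2 .$$

The last sum is integrable, so $V\to0$. ∎

A poor labelling can make (6) require gains of order $\kappa^N$. A good one always exists.

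**Theorem 1.** Let $\zeta=\max\{2,\kappa\}$ and $f>f_M$. Every graph satisfying Assumption 1 has valid gains with

$$\max_ic_i\le\Phi\big(\zeta\log_\zeta(N+1),\,2f\big).$$

All conclusions of Lemma 3 hold for these gains.

**Proof. Part A: gains from records.** Fix a labelling. A *record* of the walk is a visit to a follower whose label is smaller than all labels visited earlier. The starting vertex counts. Let $R_i$ be the number of records of the walk from $i$, with $R_0=0$, and set

$$c_i=\mathbb E\,\Phi(R_i,2f).$$

After the start, no record occurs until the walk enters $\{0,\dots,i-1\}$. If it enters at $j$, the number of remaining records is distributed as $R_j$. By (5),

$$c_i=\kappa\Big(2f+H_{i0}u_M+\sum_{1\le j<i}H_{ij}c_j\Big). \tag{8}$$

Hence (6) holds with $\varepsilon_i\ge2(f-f_M)$.

**Part B: choice of the labelling.** Choose the labelling uniformly at random, independently of the walk. A fixed trajectory visits $\nu\le N$ distinct followers. Their labels, listed in order of first visit, are in uniformly random relative order. By Fact 1 and Bernoulli's inequality, the average of $\zeta^R$ over labellings is

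$$\prod_{j=1}^{\nu}\Big(1+\frac{\zeta-1}{j}\Big)\le\prod_{j=1}^{N}\Big(1+\frac1j\Big)^{\zeta-1}=(N+1)^{\zeta-1}.$$

Average over trajectories and sum over the $N$ starting vertices. Some labelling then satisfies

$$\sum_i\mathbb E\,\zeta^{R_i}\le(N+1)^\zeta. \tag{9}$$

Since $\zeta\ge\kappa$, the function $y\mapsto\Phi(\log_\zeta y,2f)$ is increasing and concave. Jensen's inequality and (9) give the stated bound. ∎

**Algorithm for Selecting the Gains**

1. Draw a random labelling, and compute $H$ and $T$ by solving linear equations.
2. Compute $E_i=\mathbb E\,\zeta^{R_i}$ from $E_0=1$ and $E_i=\zeta\sum_{j<i}H_{ij}E_j$. If (9) fails, return to Step 1.
3. Compute the $c_i$ from (8).
4. Compute the $\lambda_i$ and $k_i$ as in Lemma 3.

By Markov's inequality, the expected number of draws is at most $N+1$.

### B. Necessity of the Growth

The idea is that a weakly pinned ring of clusters has a nonconvergent solution unless the smallest gains of the clusters differ. Nesting such rings makes the differences accumulate.

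Fix integers $q\ge4$ and $b\ge1$. A *block* consists of a *core*, which has a distinguished vertex $o$ called the *port*, and a *tail*.

- If the core has $\nu$ vertices, the tail is $t_1,\dots,t_{\nu+2b}$. The port listens to $t_1$, and each $t_s$ listens to $o$ and to $t_{s+1}$. Here $t_{\nu+2b+1}$ is a vertex outside the block, called its *target*.
- The *head* of the block is the core together with $t_1,\dots,t_{\nu+b}$.
- At level $0$, the core is the port alone.
- At level $\ell+1$, the core consists of a new port $o$ and $q$ disjoint blocks $F^0,\dots,F^{q-1}$ of level $\ell$, called its *children*. For $\alpha\ge1$, the target of $F^\alpha$ is the port of $F^{\alpha-1}$. The target of $F^0$ is $o$, and $o$ also listens to the port of $F^{q-1}$.

Let $\mathcal G(q,b,h)$ be a block of level $h$ whose target is the leader. It satisfies Assumption 1, has all $d_i\le2$, and its cores are strongly connected. The block sizes obey $n_0=2(b+1)$ and $n_{\ell+1}=2qn_\ell+2(b+1)$, so

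$$n_h\le3(b+1)(2q)^h. \tag{10}$$

Adding followers that listen only to the leader affects none of the arguments below. Child indices are taken modulo $q$.

**Lemma 4.** Consider a block of positive level with head $X$. Choose a vertex $\rho_\alpha$ in the head of each child $F^\alpha$. Let $U$ be a vertex set that contains $0$ and is disjoint from $X$. With probability at least $1-2^{1-b}$, the walk from $\rho_\alpha$ first enters $U\cup\{\rho_{\alpha'}:\alpha'\ne\alpha\}$ at $\rho_{\alpha-1}$.

**Proof.** Take any block, with core size $\nu$, and consider one excursion from its port. By following a shortest path, the excursion reaches a prescribed core vertex without entering the tail with probability at least $2^{-\nu}$. It reaches a prescribed head vertex without leaving the head with probability at least $2^{-\nu-b}$.

On the other hand, it can reach $t_{s+1}$ only along $t_1,\dots,t_{s+1}$, which has probability at most $2^{-s}$. It therefore leaves the head with probability at most $2^{-\nu-b}$, and the block with probability at most $2^{-\nu-2b}$. Successive excursions are independent, and taking ratios gives two estimates.

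(i) A walk started in the core leaves the head before visiting a prescribed core vertex with probability at most $2^{-b}$.

(ii) A walk started at the port leaves the block before visiting a prescribed head vertex with probability at most $2^{-b}$.

Apply (i) to the given block. Apply (ii) to $F^{\alpha-1}$ at the first visit to its port. Outside an event of probability $2^{1-b}$, the walk reaches $\rho_{\alpha-1}$ without leaving $X$, and during its first stay in $F^{\alpha-1}$. Within $X$, the first other child that can be entered from $F^\alpha$ is $F^{\alpha-1}$, through its port. Thus neither $U$ nor another $\rho_{\alpha'}$ is met earlier. ∎

The *oscillator* of frequency $\Omega>0$ is the model $(\Omega J,I_2,I_2)$. It satisfies (3) and $A^{\rm T}P+PA=0$.

**Lemma 5.** Let $q=4$, $b\ge4$ and $\theta=2^{3-b}$. Let $a$ be the smallest signum gain in the head of a block of positive level. Suppose that the head of each child $F^\alpha$ contains a vertex $\rho_\alpha$ with

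$$c_{\rho_\alpha}<\kappa\big((1-\theta)a+f_M\big). \tag{11}$$

Then, for all sufficiently large $\Omega$, the oscillator team has a nonzero equilibrium with $x_0=0$, $u_0=0$, and constant faults at $\rho_0,\dots,\rho_3$ only. If all $k_i=0$, this holds for every $\Omega>0$.

**Proof.** We seek $x_j=\Omega^{-1}J^{-1}v_j$ with $v_0=0$. Put $y_j=J^{-1}(\Delta v)_j$, so that $w_j=y_j/\Omega$. The equilibrium equations are

$$v_j=\Gamma_j(c_j\sigma_j+k_jy_j/\Omega)-f_j,\qquad\sigma_j\in\operatorname{Sgn}(y_j). \tag{12}$$

**Part A: the healthy agents.** Let $U=\{0\}\cup\{j:c_j<a\}$, which is disjoint from the head. Let $W=U\cup\{\rho_0,\dots,\rho_3\}$, and prescribe

$$v_{\rho_\alpha}=aJ^\alpha(1-\theta,\ 1)^{\rm T}.$$

Treat $v_j\in[-a,a]^2$, $j\in U\setminus\{0\}$, as unknowns, and extend $v$ harmonically outside $W$. All $v_j$ then lie in $[-a,a]^2$. Each $y_j$ is an affine function of the unknowns, with $\|y_j\|_\infty\le4a$.

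Consider the map that replaces each unknown $v_j$ by the set $c_j\operatorname{Sgn}(y_j)+k_jy_j/\Omega$. Since $c_j<a$, this set lies in $[-a,a]^2$ for large $\Omega$. Fact 2 gives a fixed point, which solves (12) on $U\setminus\{0\}$ with $\Gamma_j=I$ and $f_j=0$.

For $j\notin W$ we have $y_j=0$ and $\|v_j\|_\infty\le a\le c_j$. There, (12) holds without a fault, with $\sigma_j=v_j/c_j$.

**Part B: the four faulty agents.** Write $\rho=\rho_\alpha$ and apply Lemma 1 to $W\setminus\{\rho\}$. Only the term $l=\rho$ survives on its right side. By Lemma 4, $y_\rho$ is therefore a positive multiple of

$$J^{-1}(v_{\rho_\alpha}-v_{\rho_{\alpha-1}})+\eta=aJ^\alpha(2-\theta,\ \theta)^{\rm T}+\eta,$$

where $\|\eta\|_\infty\le2a\cdot2^{1-b}=a\theta/2$. Since $J$ is a signed permutation, both components of $y_\rho$ are nonzero and have the signs of the components of $v_\rho$.

In channel $p$, equation (12) now reads

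$$|v_\rho^p|=\Gamma_\rho^p(c_\rho+\tau)-\sigma_\rho^pf_\rho^p,\qquad\tau=k_\rho|y_\rho^p|/\Omega .$$

As $\Gamma^p_\rho$ ranges over $[1/\kappa,1]$ and $f^p_\rho$ over $[-f_M,f_M]$, the right side covers the interval $[(c_\rho+\tau)/\kappa-f_M,\ c_\rho]$. By (11) and $c_\rho\ge a$, this interval contains $[(1-\theta)a,a]$ for large $\Omega$. Admissible constant faults therefore solve (12).

The size of $\Omega$ was used only to control terms containing the $k_j$. ∎

**Theorem 2.** Let $h\ge1$ and $N\ge3(h+4)8^h$. There is a graph with $N$ followers and all $d_i\le2$ on which any gains that recover the oscillators of all frequencies satisfy

$$\max_ic_i\ge(1-h2^{-h})\,\Phi(h+1,f_M).$$

If all $k_i=0$, recovering one oscillator already forces this bound. Only constant faults in at most four agents are needed.

**Proof.** Take $\mathcal G(4,h+3,h)$, completed to $N$ followers as (10) allows. Here $\theta=2^{-h}$. By Lemma 2, the smallest gain in the top head is at least $\Phi(1,f_M)$.

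If a block of positive level has smallest head gain $a$, Lemma 5 shows that some child has smallest head gain at least $\kappa((1-\theta)a+f_M)$. Descend into that child. By (5) and induction, the smallest head gain after $s$ descents is at least $(1-\theta)^s\Phi(s+1,f_M)$. Take $s=h$ and use $(1-\theta)^h\ge1-h\theta$. ∎

**Corollary 1 (Order of the gains).** Fix $u_M$, $f_M$ and $\kappa$, and let $N\to\infty$.

(a) If $\kappa=1$ and $f_M>0$, then

$$\big(\tfrac13-o(1)\big)f_M\log_2N\le c_N^*\le u_M+4f_M\log_2(N+1).$$

(b) If $\kappa>1$, then $c_N^*\ge N^{\frac13\log_2\kappa-o(1)}$. Moreover, $c_N^*=O(N^{2\log_2\kappa})$ for $\kappa\le2$, and $c_N^*=O(N^\kappa)$ for $\kappa\ge2$.

The same bounds hold for a single fixed oscillator under the pure signum law $k_i=0$.

**Proof.** Let $f\downarrow f_M$ in Theorem 1. In Theorem 2, take the largest admissible $h$, which is $(\frac13-o(1))\log_2N$. ∎

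**Corollary 2 (Gains that ignore the graph).** Let $\kappa>1$, and choose $b\ge4$ with $\varrho:=\kappa(1-2^{3-b})>1$. On $\mathcal G(4,b,1)$, which has $18(b+1)$ followers, no gains with a common value of $c_i$ are valid. A single vector $(c_i)$ that can be completed to valid gains on every graph has $\max_ic_i$ exponential in $N$.

**Proof.** By Lemma 5, valid gains on $\mathcal G(4,b,1)$ satisfy $\max c_i\ge\varrho\min c_i$. Any $18(b+1)$ followers can be placed on this graph, with the others listening to the leader. The sorted gains must therefore grow by a factor $\varrho$ within every $18(b+1)$ positions, starting from the bound of Lemma 2. ∎

In Theorem 2 the frequency is chosen after the linear gains. For time-varying LOE faults this dependence can be removed.

**Theorem 3.** For each $\kappa>1$ there are $\alpha_0>0$ and one planar integrator model $(0,B,I_2)$ with the following property. On a family of graphs with all $d_i\le2$ and $N\to\infty$, any gains that recover this model satisfy $\max_ic_i\ge u_MN^{\alpha_0}$. This holds even if $f_M=0$.

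**Proof.** Fix $\gamma\in(1/\kappa,1)$ and put $\mu=(1+\gamma)/2$, $\delta=1-\mu$ and $\epsilon=\delta/3$. Write $\mathbb D$ for the closed unit disc and $\hat e=e/\|e\|_2$.

**Part A: the model.** Let $B$ have the $m$ columns $\frac{\pi}{2m}n(p\pi/m)$, $p=1,\dots,m$, where $n(\phi)=(\cos\phi,\sin\phi)^{\rm T}$. For $e\ne0$ and $\sigma\in\operatorname{Sgn}(B^{\rm T}e)$, the vector $B\sigma$ is a Riemann sum for

$$\tfrac12\int_0^\pi\operatorname{sgn}\big(n(\phi)^{\rm T}e\big)\,n(\phi)\,d\phi=\hat e .$$

The integrands have uniformly bounded variation, so we can fix $m$ such that $\|B\sigma-\hat e\|_2\le\epsilon$ always. Then $\|B^{\rm T}e\|_1\ge(1-\epsilon)\|e\|_2$. This gives (3) and, by comparing support functions, $B[-1,1]^m\supseteq(1-\epsilon)\mathbb D$.

If $e_j=0$, a healthy follower can therefore have any velocity in $(1-\epsilon)c_j\mathbb D$.

Suppose instead that no component of $w_j$ vanishes and that $k_j\|w_j\|_\infty\le(\kappa\gamma-1)c_j$. LOE factors in $[1/\kappa,1]$ can then give each channel any magnitude in $[\gamma c_j,c_j]$. Hence $-\dot x_j$ can be any point of

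$$c_j\big(\mu B\sigma_j+\delta B[-1,1]^m\big)\ \supseteq\ c_j(\mu\hat e_j+2\epsilon\mathbb D). \tag{13}$$

The inclusion holds because $\delta(1-\epsilon)-\mu\epsilon=2\epsilon$.

**Part B: a periodic solution.** In $\mathcal G(q,b,h)$, let $a$ be the smallest head gain of a block of positive level. Suppose that each child's head contains a vertex $\rho_\alpha$ with $c_{\rho_\alpha}<(1+\epsilon)a$. Define $U$, $W$ and $y_j$ as in Lemma 5, now with $q$ vertices $\rho_\alpha$, and prescribe

$$v_0=0,\qquad v_{\rho_\alpha}=\mu a\,n(2\pi\alpha/q).$$

Extend $v$ harmonically outside $W$. Apply Fact 2 on a product of discs of radius $(1-\epsilon)a$. It gives values on $U\setminus\{0\}$ such that $v_j=(1-\epsilon)c_j\hat y_j$ if $y_j\ne0$, and $v_j\in(1-\epsilon)c_j\mathbb D$ if $y_j=0$. Outside $W$, we again have $y_j=0$ and $v_j\in(1-\epsilon)c_j\mathbb D$.

By Lemmas 1 and 4, for $\rho=\rho_\alpha$ the vector $y_\rho$ is a positive multiple of

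$$2\sin(\pi/q)\,e^{-J\pi/q}v_\rho+\eta,\qquad\|\eta\|_2\le2^{2-b}a .$$

Fix $q$ and then $b$, depending only on $\gamma$, so large that this forces $y_\rho\ne0$ and $\|\hat y_\rho-\hat v_\rho\|_2\le\epsilon$. Since $a\le c_\rho<(1+\epsilon)a$, we obtain

$$\|v_\rho-c_\rho\mu\hat y_\rho\|_2\le2\epsilon c_\rho .$$

The same inequality holds at each follower of $U$ with $y_j\neq0$, because $1-\epsilon-\mu=2\epsilon$.

Now set $x_j(t)=\Omega^{-1}e^{-\Omega Jt}J^{-1}v_j$. Then

$$-\dot x_j=e^{-\Omega Jt}v_j,\qquad e_j=\Omega^{-1}e^{-\Omega Jt}y_j .$$

For large $\Omega$, the smallness condition in Part A holds, whatever the $k_j$ are. If $y_j\ne0$, no component of $w_j$ vanishes except at isolated times. By (13), LOE faults then realize the required velocity, and choosing the admissible factors of least norm makes them measurable. If $y_j=0$, no fault is needed. This is a nonconvergent solution with the leader at rest.

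**Part C: descent.** Gains that recover the model must therefore raise the smallest head gain by a factor $1+\epsilon$ in some child of every block. With Lemma 2, $\max_ic_i\ge(1+\epsilon)^hu_M$. By (10), $N\le(6q(b+1))^h$ for $h\ge1$. Take $\alpha_0=\log(1+\epsilon)/\log(6q(b+1))$. ∎

### C. Comparison and Analysis

**Case I: condition (1).** Lemma 1 with $W=\{0\}$ shows that (1) forces $c_i>u_M\sum_lT^{\{0\}}_{il}$. On a block of level $0$, the walk from the port visits the port $2^{N-1}$ times on average. There (1) requires a gain above $2^{N-1}u_M$ with no fault at all. Theorem 1 tolerates bias faults in every agent with gains $O(\log N)$.

**Case II: undirected follower graphs.** Let $L$ be the follower block of the Laplacian and $\xi_i=x_i-x_0$. The standard function $\xi^{\rm T}(L\otimes P)\xi$ of [2], [3] shows that $c_i=\kappa(u_M+f_M)$ and $k_i=\kappa/\lambda_{\min}(L)$ are valid. The growth in Corollary 1 is thus caused by the direction of the links.

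**Case III: auxiliary systems.** Run (4) on fault-free copies $x_i^a$, as in [1]. Lemma 3 allows the signum gains $u_M+i\epsilon$ for any $\epsilon>0$. The input of each copy is then bounded by $u_M+N\epsilon$, up to an exponentially vanishing term.

Let each physical agent apply (4) to $x_i-x_i^a$ in place of $e_i$, with linear gain $\kappa$ and signum gain $\kappa(u_M+N\epsilon+f_M)$. Differentiating $(x_i-x_i^a)^{\rm T}P(x_i-x_i^a)$ shows that it tends to zero. The auxiliary layer therefore brings the signum gains arbitrarily close to the bound of Lemma 2 on every graph, and Corollary 1 measures what it saves.

## IV. Illustrative Example

The following five-agent example can be checked by hand. Follower 1 listens to the leader and to follower 4. Follower $i$ listens to follower $i-1$ for $i=2,3,4$. The model is $(J,I_2,I_2)$, with $k_i=0$, $u_M=1$, $f_M=0$ and $\kappa=2.5$.

**Scenario 1: a common gain $c$.** Let $\Gamma_i=\operatorname{diag}\{0.4,1\}$ for odd $i$ and $\Gamma_i=\operatorname{diag}\{1,0.4\}$ for even $i$, with the leader at rest at the origin. At $x_i=cJ^{i-1}(1,-0.4)^{\rm T}$ the errors are

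$$e_1=c\,(2.4,\ 0.2)^{\rm T},\qquad e_i=cJ^{i-1}(1.4,\ 0.6)^{\rm T}\quad(i\ge2).$$

Hence $Jx_i=c\,\Gamma_i\operatorname{sgn}(e_i)$, and this state is an equilibrium. The signs are constant nearby, so small deviations rotate with constant norm. An open set of follower states therefore never reaches consensus, and increasing $c$ only enlarges the error.

**Scenario 2: gains from records.** Order the followers as $1,4,3,2$. The walk from follower 1 has one record and every other walk has two. The gains $(c_1,c_2,c_3,c_4)=(3,8,8,8)$ satisfy (6) with every $\varepsilon_i=0.2$. By Lemma 3, they give global tracking under all admissible time-varying faults. With the order $1,2,3,4$, condition (6) would require $c_4>2.5^4\approx39$.

## V. Conclusions

Individual signum gains can replace both the auxiliary systems and the FDI module on every leader-rooted directed graph, for the faults of Assumption 2. For model-independent gains, the worst-case amplitude is logarithmic in the team size under bias faults and polynomial under LOE faults.

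The lower bounds concern the law (4), in which an agent sees only its aggregated error and cannot discard links. The linear gains of Lemma 3 are not optimized and may be very large, although they are unnecessary when $A^{\rm T}P+PA\le0$. The exact constant in Corollary 1(a) and the exact exponent in Corollary 1(b) are not determined here.
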